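\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
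\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{\bf\Large Sampling the Rotation Synchronization Posterior from Any Start\\ at Large Constant Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotation group synchronization asks for $n$ elements of $\SO(d)$, given noisy measurements of all their pairwise ratios. We study the posterior distribution under a Haar prior and Gaussian noise of level $\sigma$. Fix $d\ge2$, and suppose that the signal-to-noise ratio $\beta=n/\sigma^2$ exceeds a constant depending only on $d$. We prove that, with high probability, the posterior satisfies a Poincar\'e inequality on the quotient manifold $\SO(d)^n/\SO(d)$ with constant $O(\beta^{3/2})$. At fixed signal-to-noise ratio, the relaxation time is therefore bounded independently of $n$. The Riemannian Langevin diffusion and a randomized generalized power method both come within total variation distance $\varepsilon$ of the posterior, modulo a global rotation, in time $O(\beta^{3/2}(\beta n+\log(1/\varepsilon)))$ from every initial point. The admissible noise $\sigma\le c_d\sqrt n$ has the same order in $n$ as the level at which the data stop being informative. The results follow from a deterministic theorem, which assumes an operator norm bound, a fourth moment bound and two restricted isometry bounds on the noise. The dependence of the constants on $d$ is not made explicit.
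\end{abstract}

\section{Introduction}

In rotation group synchronization, the unknown is $G^\star=[G_1^\star;\ldots;G_n^\star]\in\SO(d)^n$ and the observation is
\[
\bm C=G^\star G^{\star\top}+\bm\Delta ,
\]
where $\bm\Delta$ is symmetric with zero diagonal blocks. In the \emph{Gaussian model}, the entries of the blocks $\bm\Delta_{ij}$, $i<j$, are independent $\mathcal N(0,\sigma^2)$ variables. The data are unchanged when $G^\star$ is replaced by $G^\star Q$ with $Q\in\SO(d)$. The parameter is thus a class $[G^\star]$ in the quotient manifold $\mathcal Q=\SO(d)^n/\SO(d)$.

Most of the theory concerns the least-squares estimator
\begin{equation}\label{eq:ls}\tag{LS}
\max_{G\in\SO(d)^n}\ \tr(G^\top\bm CG)
\end{equation}
and its relaxations. For phases and for orthogonal matrices of fixed size, semidefinite programming and the generalized power method compute this estimator when $\sigma\lesssim\sqrt{n/\log n}$ \cite{BBS17,ZB18,Lin22}. See \cite{Lin26,PHCH26} for recent landscape and convergence results, and \cite{GZ23,Zha25} for statistical bounds at larger noise. Zhu, Li and So \cite{ZLS23} proposed to work intrinsically on the quotient. They showed that, when $\|\bm\Delta\|\lesssim n^{3/4}$ and a blockwise noise bound holds, the objective is geodesically strongly concave near its maximizer. They used this to analyze the Riemannian gradient method from a spectral initialization. In the Gaussian model their condition reads $\sigma\lesssim n^{1/4}$.

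The data remain informative until $\sigma$ is of order $\sqrt n$ \cite{PWBM18,YWF24}. At that scale the error in each block does not vanish, and Bayes estimators and credible sets require the whole posterior. Under the Haar prior, the posterior is the member $\beta=n/\sigma^2$ of the family
\begin{equation}\label{eq:gibbs}\tag{Gibbs}
\mu_\beta(dG)\ \propto\ \exp\Big(\frac{\beta}{2n}\tr(G^\top\bm CG)\Big)\,dG ,
\end{equation}
where $dG$ is Haar measure. Message passing has been proposed for approximating its marginals \cite{PWBM18}, and its limiting mutual information is known \cite{YWF24}. Markov chains on rotations are used for related posteriors in practice \cite{BSEI18}. We are not aware of an earlier polynomial-time sampling guarantee for this posterior at large constant $n/\sigma^2$, even for $d=2$.

The closest sampling results concern the two-element group. At large signal-to-noise ratio, Montanari and Wu \cite{MW23} obtain samples that are accurate in normalized Wasserstein distance, and Paliy and Sohn \cite{PS26} prove rapid mixing of Glauber dynamics within a phase. Tempered posteriors are treated in \cite{Sym26}. For continuous spins, the known functional inequalities cover weak interactions \cite{BB19}, mean-field models without disorder \cite{BM20}, and low-temperature measures under hypotheses on the critical points of the energy \cite{LE23,CCI26}. The last of these works also passes through a quotient.

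Three difficulties arise at constant signal-to-noise ratio. First, $\beta\|\bm\Delta\|/n$ is of order $\sqrt\beta$, so the noise is a strong interaction. Second, a positive fraction of the blocks of a posterior sample lie far from the truth, so one cannot work in a blockwise neighborhood such as that of \cite{ZLS23}. Third, a guarantee from every initial point must exclude traps in the parts of $\mathcal Q$ that carry little or no signal.

In this paper we overcome these difficulties for every fixed $d\ge2$. Our contributions are as follows.
\begin{itemize}
\item \emph{A spectral gap on the quotient that does not depend on $n$.} Suppose that $\beta$ exceeds a constant and that the noise is regular at scale $\beta^{-1/2}$, in the deterministic sense of Definition~\ref{def:regular}. Then every smooth function $f$ on $\mathcal Q$ satisfies
\[
\Var_{\mu_\beta}f\le C\beta^{3/2}\int|\grad f|^2\,d\mu_\beta
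\]
(Theorem~\ref{thm:main}). The quotient is essential: on $\SO(d)^n$ the best constant is at least $n/(2d)$.
\item \emph{Posterior sampling from every initial point.} In the Gaussian model with $\sigma\le c_d\sqrt n$, the regularity condition holds with high probability at $\beta=n/\sigma^2$. The Langevin diffusion and a discrete algorithm then mix on $\mathcal Q$, in total variation, in time $O(\beta^{5/2}n)$ (Theorem~\ref{thm:mix} and Corollary~\ref{cor:post}). The algorithm leaves the posterior exactly invariant, so it has no discretization bias.
\item \emph{A substitute for local strong concavity.} We linearize the interaction by Gaussian fields and analyze the resulting potential. Its approximate critical points are either unstable or close to one orbit (Section~\ref{sec:global}). Near that orbit we prove an integrated convexity inequality, which tolerates a moving set of blocks at which pointwise convexity fails (Proposition~\ref{prop:bochner}).
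\end{itemize}

Several ingredients come from earlier work. The quotient viewpoint is that of \cite{ZLS23}, although no result of that paper is used. The use of Gaussian fields to prove functional inequalities follows \cite{BB19}, and the associated sampler is a version of the one in \cite{MS10}. Summing one-site Bochner inequalities is Helffer's method \cite{Hel98,Led01}. The smallness of sparse principal submatrices was used for Ising spins in a strong field in \cite{BER}. Local and global estimates are combined as in \cite{BBCG08}, with a weighted estimate in the style of Agmon \cite{Agm82}. The main new step is to apply the one-site inequalities along non-orthogonal subspaces, chosen so that the other blocks respond to the block being moved.

\subsection{Notation}
Let $\MM=\RR^{d\times d}$ and $\VV=\MM^n=\RR^{nd\times d}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms. Matrices of size $nd\times nd$ act on $\VV$ from the left. For an operator $T$ on $\VV$, its blocks $T_{ik}$ are operators on $\MM$, and $T_{SS}$ is its compression to the blocks in $S\subseteq[n]$. The symmetric part of a square matrix is $\sym(\cdot)$. The operator $\sP$ takes the skew-symmetric part, and acts blockwise on $\VV$. We put $\one=[I;\ldots;I]$, and $\bar v=\frac1n\sum_iv_i$ for $v\in\VV$. A function is \emph{invariant} if it is unchanged when all its arguments are multiplied on the right by the same $Q\in\SO(d)$.

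Throughout, $n\ge2$, the numbers $d\ge2$ and $L\ge1$ are fixed, and
\[
\nu=L/\sqrt\beta .
\]
The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ and $L$. Further dependence is shown by a subscript. ``For large $\beta$'' means for all $\beta$ above a threshold that does not depend on $n$ or on the data.

\subsection{Organization}
Section~\ref{sec:pre} collects analytic tools and states the noise condition. Section~\ref{sec:quot} introduces the Gaussian fields and their quotient. Sections~\ref{sec:global} and~\ref{sec:local} contain the global and the local analysis. The sampler is studied in Section~\ref{sec:alg}, and Section~\ref{sec:con} concludes. Three preliminary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Facts on Poincar\'e Inequalities}
For a probability measure $\varrho\propto e^{-V}$, put $\cE_\varrho(f)=\int|\nabla f|^2d\varrho$ and $\cL f=\Lap f-\langle\nabla V,\nabla f\rangle$, where $\Lap$ is the Laplacian. The Poincar\'e constant $C_P$ is the least number such that $\Var_\varrho f\le C_P\,\cE_\varrho(f)$ for all smooth $f$. We use the following standard facts; see \cite{BGL14}.
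\begin{itemize}
\item[(F1)] The Poincar\'e constant of a product is the largest constant of its factors. Adding to $V$ a function of oscillation $\ell$ multiplies $C_P$ by at most $e^\ell$.
\item[(F2)] If $\nabla^2V\succeq\alpha I$ on a convex Euclidean domain, with $\alpha>0$, then $C_P\le1/\alpha$. If $\alpha I\preceq\nabla^2V\preceq\alpha'I$ on the whole space, the covariance lies between $I/\alpha'$ and $I/\alpha$. The lower bound is the Cram\'er--Rao inequality.
\item[(F3)] On Euclidean space, every smooth compactly supported $f$ satisfies
\[
\int\big(|\nabla^2f|^2+\nabla^2V[\nabla f,\nabla f]\big)\,d\varrho=\int(\cL f)^2d\varrho\ \ge\ \cE_\varrho(f)/C_P .
\]
\end{itemize}
Let $Y$ be a divergence-free vector field. Expand $\int(Yf-fYV)^2d\varrho\ge0$ and $\int|\nabla f-\frac12f\nabla V|^2d\varrho\ge0$, and integrate by parts. In the absence of boundary terms, this gives
\begin{align}
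\int(Yf)^2d\varrho&\ge-\int f^2\,YYV\,d\varrho,\label{eq:saddle}\\
\cE_\varrho(f)&\ge\int f^2\Big(\frac14|\nabla V|^2-\frac12\Lap V\Big)d\varrho.\label{eq:hardy}
\end{align}

\subsection{Matrix Fisher Laws on the Rotation Group}
For $A\in\MM$, let $\sF_A(dx)\propto e^{\langle A,x\rangle}dx$, where $dx$ is the Haar probability measure on $\SO(d)$. The group carries the metric induced by $\MM$. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:fisher}
The Poincar\'e constants of the laws $\sF_A$ are bounded uniformly in $A\in\MM$.
\end{lemma}

Every $h\in\MM$ can be written as $Q_1\Diag(s)Q_2$ with $Q_1,Q_2\in\SO(d)$ and $s_1\ge\cdots\ge s_{d-1}\ge|s_d|$. Define the continuous function $\sg(h)=s_{d-1}+s_d\ge0$, and put
\[
F(h)=\frac1\beta\log\int e^{\beta\langle h,x\rangle}dx,\qquad m(h)=\nabla F(h).
\]
Then $m(h)$ is the mean of $\sF_{\beta h}$, and $\nabla^2F(h)$ is $\beta$ times its covariance. In particular, $\|m(h)\|\le1$ and $0\preceq\nabla^2F\preceq\beta dI$. The next lemma is proved in Appendix~\ref{app:B}.

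\begin{lemma}\label{lem:F}
Let $\beta\ge1$.
\begin{itemize}
\item[\rm(i)] For all $\varphi\in\MM$,
\[
|m(I+\varphi)-I|\le C(|\varphi|+\beta^{-1/2}),\qquad |\sym(m(I+\varphi)-I)|\le C(|\varphi|^2+\beta^{-1}).
\]
\item[\rm(ii)] As $\beta\to\infty$, $\nabla^2F$ converges locally uniformly on $\{\sg>0\}$. The limit is continuous, has largest eigenvalue $2/\sg(h)$ at $h$, and equals $\sP$ at $h=I$.
\item[\rm(iii)] For all $h\in\MM$, $\tr\nabla^2F(h)\ge\min\{\beta/2,\,1/\sg(h)\}$.
\end{itemize}
\end{lemma}

\subsection{The Noise Condition}
Let $N$ be the symmetric matrix with blocks $N_{ij}=\frac1nG_i^{\star\top}\bm\Delta_{ij}G_j^\star$.

\begin{definition}\label{def:regular}
The noise $\bm\Delta$ is \emph{$\nu$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $\|N\|\le\nu$.
\item[(R2)] $\sum_i|(N\one)_i|^4\le\nu^3n$.
\item[(R3)] There is $\kappa\in\RR$ such that every $v\in\VV$ with at most $\nu^{5/2}n$ nonzero blocks satisfies
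\[
|\langle v,Nv\rangle|\le\nu^{11/5}|v|^2,\qquad \big||\sP Nv|^2-\kappa|v|^2\big|\le\nu^{11/5}|v|^2 .
\]
\end{itemize}
\end{definition}

Condition (R1) says that $\|\bm\Delta\|\le\nu n$. Gaussian noise satisfies the other two conditions at the same scale, as we show in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:gauss}
There is $\nu_0>0$, depending only on $d$, with the following property. If $\nu\le\nu_0$ and $\sigma\le\nu\sqrt n/(3\sqrt d)$, then in the Gaussian model $\bm\Delta$ is $\nu$-regular with probability at least $1-C\exp(-cn^{1/25})$.
\end{lemma}

In Sections~\ref{sec:quot}--\ref{sec:local} we assume that $\bm\Delta$ is $\nu$-regular and that $\beta$ is large.

\section{Quotient Geometry of the Gibbs Measure}\label{sec:quot}

\subsection{Gaussian Fields}
The substitution $x_i=G_i^{\star\top}G_i$ is an isometry that commutes with the right action. It turns $\mu=\mu_\beta$ into
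\[
\mu(dx)\propto e^{H(x)}dx,\qquad H(x)=\frac{\beta n}2|\bar x|^2+\frac\beta2\langle x,Nx\rangle .
\]
Put $K=N+2\nu I$, so that $\nu I\preceq K\preceq3\nu I$. Given $x\sim\mu$, draw independently
\[
z\sim\mathcal N\big(\bar x,(\beta n)^{-1}I\big)\ \text{ in }\MM,\qquad \psi\sim\mathcal N\big(Kx,\beta^{-1}K\big)\ \text{ in }\VV .
\]
Equip $\MM\times\VV$ with the Euclidean norm
\[
|(z,\psi)|_\circ^2=\beta n|z|^2+\beta\langle\psi,K^{-1}\psi\rangle .
\]
Since $|x|^2=nd$ is constant, the joint density is proportional to
\[
\exp\Big(-\frac12|(z,\psi)|_\circ^2+\beta\sum_i\langle h_i,x_i\rangle\Big),\qquad h_i=z+\psi_i .
\]
Given $(z,\psi)$, the blocks $x_i$ are therefore independent with laws $\sF_{\beta h_i}$. The law of $(z,\psi)$ is $\pi\propto e^{-V}$, where
\[
V(z,\psi)=\frac12|(z,\psi)|_\circ^2-\beta\sum_iF(z+\psi_i).
\]
Both $V$ and $|\cdot|_\circ$ are invariant. Gradients and Laplacians on $\MM\times\VV$ refer to $|\cdot|_\circ$. A \emph{test function} on this space is a bounded smooth function with bounded gradient.

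\begin{lemma}\label{lem:transfer}
Suppose that $\Var_\pi g\le\Theta\,\cE_\pi(g)$ for all invariant test functions $g$. Then every bounded invariant function $f$ on $\SO(d)^n$ satisfies
\[
\Var_\mu f\le(1+2d\beta\Theta)\,\EE\Var(f\mid h).
\]
\end{lemma}
\begin{proof}
The function $g(z,\psi)=\EE[f\mid h]$ is invariant. Its derivative in the direction $(\dot z,\dot\psi)$ is the conditional covariance of $f$ and $\beta\sum_i\langle\dot z+\dot\psi_i,x_i\rangle$. By conditional independence and $K\preceq I$, the conditional variance of this sum is at most
\[
\beta^2d\sum_i|\dot z+\dot\psi_i|^2\le2d\beta\,|(\dot z,\dot\psi)|_\circ^2 .
\]
Hence $|\nabla g|_\circ^2\le2d\beta\Var(f\mid h)$. Now use $\Var_\mu f=\EE\Var(f\mid h)+\Var_\pi g$.
\end{proof}

\subsection{A Linear Slice of the Quotient}
If $\dist(z,\SO(d))<1/2$, polar decomposition gives $z=(I+\zeta)Q$ with $Q\in\SO(d)$, $\zeta$ symmetric and $|\zeta|=\dist(z,\SO(d))$. The orbit of $(z,\psi)$ then meets the \emph{slice}
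\[
\{(I+\zeta,\psi'):\ \zeta=\zeta^\top,\ |\zeta|<1/2,\ \psi'\in\VV\}
\]
exactly once. The Jacobian of polar decomposition is a constant multiple of $\prod_{k<l}(\lambda_k+\lambda_l)$, where the $\lambda_k$ are the eigenvalues of $I+\zeta$. Consequently:
\begin{itemize}
\item[(S)] The $\pi$-integral of an invariant function over these orbits equals its integral over the slice against $e^{-V}$ times a weight. The ratio of any two values of the weight is at most $C$.
\end{itemize}

On the slice we separate the quadratic part of $V$. Define
\[
\cU(\varphi)=F(I+\varphi)-\langle I,\varphi\rangle-\frac12|\sP\varphi|^2,\qquad \Gamma=(K^{-1}-\sP)^{-1}.
\]
For large $\beta$ we have $K\preceq\Gamma\preceq2K$, and the Neumann series gives
\begin{equation}\label{eq:Gamma}
\|\Gamma-K-K\sP K\|\le C\nu^3 .
\end{equation}
Use coordinates $y=(p,q)$, with $p\in\MM$ symmetric and $q\in\VV$, defined by
\[
z=I+(\beta n)^{-1/2}p,\qquad \psi=\Gamma\one+\beta^{-1/2}\Gamma^{1/2}q .
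\]
The fields are then $h_i=I+\varphi_i$, where
\begin{equation}\label{eq:A}
\varphi=\Gamma\one+\beta^{-1/2}\cA y,\qquad \cA y=n^{-1/2}\one p+\Gamma^{1/2}q .
\end{equation}
Since $\sP p=0$, completing the square shows that $V$ equals, up to a constant,
\[
\Phi(y)=\frac12|y|^2-U(y),\qquad U(y)=\beta\sum_i\cU(\varphi_i).
\]
We also record that
\[
\Sigma:=\cA\cA^\top=\Gamma+\Pi ,
\]
where $\Pi$ is the orthogonal projection of $\VV$ onto $\{\one p:p=p^\top\}$. In particular $\|\cA\|^2\le2$. Finally, the restriction of a function $g$ to the slice satisfies $|\nabla_yg|^2\le2|\nabla g|_\circ^2$.

\section{Global Landscape Analysis}\label{sec:global}

We first locate the approximate critical points of $V$. With $m_i=m(z+\psi_i)$, its gradient is
\[
\nabla V=(z-\bar m,\ \psi-Km).
\]
Let $\mathcal C=\{|\nabla V|_\circ^2\le12d^2n\}$.

\begin{lemma}\label{lem:crit}
There are constants $\delta\in(0,1/2)$, $C_0$ and $R_0\ge1$ such that every $(z,\psi)\in\mathcal C$ has the following properties.
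\begin{itemize}
\item[\rm(i)] $|z-\bar m|\le C_0\nu$ and $|\psi|\le C_0\nu\sqrt n$.
\item[\rm(ii)] If $\dist(z,\SO(d))\le\delta$, the orbit of $(z,\psi)$ meets the slice at a point with $|y|\le R_0\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\mathcal C$ we have $|z-\bar m|\le C\nu$ and $|\psi-Km|\le C\nu^{3/2}\sqrt n$. Since $|m|\le\sqrt{nd}$, this proves (i).

For (ii), invariance lets us assume that $z=I+\zeta$ with $\zeta$ symmetric and $|\zeta|\le\delta$. Averaging the second bound of Lemma~\ref{lem:F}(i) over the blocks gives
\[
|\zeta|\le|\sym(\bar m-I)|+C\nu\le C|\zeta|^2+C\nu .
\]
If $\delta$ is small, it follows that $|\zeta|\le C\nu$. The first bound of Lemma~\ref{lem:F}(i) now gives $|m-\one|\le C\nu\sqrt n$. By \eqref{eq:Gamma}, $|\psi-\Gamma\one|\le C\nu^{3/2}\sqrt n$. Hence $|y|^2\le C\beta\nu^2n=CL^2n$.
\end{proof}

The remaining approximate critical points are unstable. Let
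\[
\mathcal K=\{z\in\MM:\ \|z\|\le1,\ \dist(z,\SO(d))\ge\delta/2\}.
\]

\begin{lemma}\label{lem:unstable}
For each $z_0\in\mathcal K$ there are $r_0,\theta>0$, depending only on $z_0$, such that for large $\beta$ (with a threshold depending on $z_0$)
\[
\cE_\pi(g)\ge\theta\int g^2d\pi
\]
for every smooth $g$ supported in $\{|z-z_0|\le3r_0,\ |\psi|\le2C_0\nu\sqrt n\}$.
\end{lemma}
\begin{proof}
Since $\|z_0\|\le1$ and $z_0\notin\SO(d)$, we have $\sg(z_0)<2$. We claim that there are $r_0,\theta>0$ and a finite set $\mathcal T$ of unit matrices such that, for large $\beta$,
\[
\frac1{|\mathcal T|}\sum_{E\in\mathcal T}\nabla^2F(h)[E,E]\ge1+2\theta\qquad\text{whenever }|h-z_0|\le4r_0 .
\]
If $\sg(z_0)>0$, let $\mathcal T$ consist of one top eigenvector of the limit in Lemma~\ref{lem:F}(ii) at $z_0$. If $\sg(z_0)=0$, take an orthonormal basis of $\MM$ and use Lemma~\ref{lem:F}(iii).

On the support of $g$, all but $O_{z_0}(\nu^2n)$ indices satisfy $|\psi_i|\le r_0$, and hence $|h_i-z_0|\le4r_0$. For the other indices we use $\nabla^2F\succeq0$. The second derivative of $V$ along the unit vector $((\beta n)^{-1/2}E,0)$ is
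\[
1-\frac1n\sum_i\nabla^2F(h_i)[E,E].
\]
Its average over $E\in\mathcal T$ is thus at most $-\theta$ for large $\beta$. Averaging \eqref{eq:saddle} over these directions proves the lemma.
\end{proof}

Let $\mathcal O$ be the union of the orbits through the points of the slice with $|y|\le R_0\sqrt n$.

\begin{prop}[Reduction to One Orbit]\label{prop:global}
Every test function $g$ satisfies
\[
\int g^2d\pi\le C\,\cE_\pi(g)+C\int_{\mathcal O}g^2d\pi .
\]
\end{prop}
\begin{proof}
Since $F$ is convex, $\Lap V\le(n+1)d^2\le2d^2n$. The weight in \eqref{eq:hardy} is therefore at least $2d^2n$ outside $\mathcal C$, and at least $-d^2n$ on $\mathcal C$. Hence
\begin{equation}\label{eq:offC}
\int g^2d\pi\le\cE_\pi(g)+\frac32\int_{\mathcal C}g^2d\pi .
\end{equation}

Cover the compact set $\mathcal K$ by finitely many balls with centers $z_j$ and the radii $r_j$ of Lemma~\ref{lem:unstable}. This cover depends only on $d$ and $L$. At a point of $\mathcal C\setminus\mathcal O$, Lemma~\ref{lem:crit} gives $\bar m\in\mathcal K$, and so $|z-z_j|\le2r_j$ for some $j$.

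Choose cutoffs $\chi_j\in[0,1]$ that equal one on $\{|z-z_j|\le2r_j,\ |\psi|\le C_0\nu\sqrt n\}$ and are supported as in Lemma~\ref{lem:unstable}. They can be chosen with
\[
|\nabla\chi_j|_\circ^2\le\frac C{\beta n}+\frac{C}{\beta\nu n}\le C\nu .
\]
Applying Lemma~\ref{lem:unstable} to each $\chi_jg$ gives
\[
\int_{\mathcal C\setminus\mathcal O}g^2d\pi\le C\,\cE_\pi(g)+C\nu\int g^2d\pi .
\]
Insert this into \eqref{eq:offC}. For large $\beta$, the last term is absorbed by the left side.
\end{proof}

\section{Local Analysis and the Poincar\'e Inequality}\label{sec:local}

Let $B_R$ be the open ball $\{|y|<R\}$ in the slice, where $R=R_1\sqrt n$. The constant $R_1>R_0$ is fixed in the proof of Proposition~\ref{prop:local}. Its choice does not involve the constants in the estimates before that proof, so these may depend on it. Let $\varrho\propto e^{-\Phi}$ be the probability measure on $B_R$, and let $\cL$ be the corresponding operator.

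\subsection{Estimates on the Ball}
Given a small $\eta>0$, to be chosen later, Lemma~\ref{lem:F}(ii) provides $r>0$ such that, for large $\beta$,
\begin{equation}\label{eq:U2}
\|\nabla^2\cU(\varphi)\|\le\eta\quad\text{if }|\varphi|\le r,\qquad \|\nabla^2\cU(\varphi)\|\le C\beta\quad\text{for all }\varphi .
\end{equation}
The constants $C$ below do not depend on $\eta$ or $r$. Put
\[
\mathcal B_0=\{i:|(\Gamma\one)_i|>r/2\},\qquad \mathcal B(y)=\{i:|\varphi_i|>r\}.
\]

\begin{lemma}\label{lem:ball}
Let $|y|\le2R$ and let $\theta>0$ be fixed. For large $\beta$,
\begin{itemize}
\item[\rm(i)] $|\nabla U(y)|^2\le C\nu n$;
\item[\rm(ii)] at most $C_\theta\nu^3n$ indices satisfy $|(\cA y)_i|\ge\theta\sqrt\beta$;
\item[\rm(iii)] $|\mathcal B_0|+|\mathcal B(y)|\le C_r\nu^3n$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:A}, $|\varphi|\le C\nu\sqrt n$. Put $e_i=\nabla\cU(\varphi_i)=m(I+\varphi_i)-I-\sP\varphi_i$. Lemma~\ref{lem:F}(i) gives $|e|\le C\nu\sqrt n$ and $|\sym\bar e|\le C\nu^2$. Therefore
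\[
|\nabla U|^2=\beta\langle e,\Gamma e\rangle+\beta n|\sym\bar e|^2\le C\nu n .
\]
For (ii), note that $n^{-1/2}|p|\le C\le\theta\sqrt\beta/2$ and $|\Gamma^{1/2}q|^2\le C\nu n$, and apply Markov's inequality.

Finally, $|\Gamma\one-2\nu\one-N\one|\le C\nu^2\sqrt n$ by \eqref{eq:Gamma}. Together with (R2), this bounds $|\mathcal B_0|$. The bound on $|\mathcal B(y)|$ follows from (ii) with $\theta=r/2$.
\end{proof}

For the next lemma assume $\nu^{5/2}n\ge2$, and call $S\subseteq[n]$ \emph{small} if $|S|\le\frac12\nu^{5/2}n$. Let $\cA_iy=(\cA y)_i$, and define
\[
v_i=\cA_i^\top\Sigma_{ii}^{-1/2},\qquad c_{ik}=v_i^\top v_k=\Sigma_{ii}^{-1/2}\Sigma_{ik}\Sigma_{kk}^{-1/2}.
\]
Each $v_i$ embeds $\MM$ isometrically into the space of coordinates $y$.

\begin{lemma}\label{lem:rip}
Suppose that $\nu^{5/2}n\ge2$. For every $i$, every small set $S$ and every vector $w=(p,q)$,
\begin{gather}
\|\Sigma_{ii}-2\nu I\|\le C\nu^2,\qquad \sum_k\|c_{ik}\|^2\le C,\qquad \sum_{k\in S\setminus\{i\}}\|c_{ik}\|^2\le C\nu^{12/5},\label{eq:rows}\\
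\sum_{k\in S}|v_k^\top w|^2\le(1+C\nu^{6/5})\Big(\frac12|p|^2+|q|^2\Big),\qquad \sum_k|v_k^\top w|^2\le C\Big(\frac{|p|^2}\nu+|q|^2\Big).\label{eq:frames}
\end{gather}
\end{lemma}
\begin{proof}
Let $|S'|\le\nu^{5/2}n$. By (R3), both $N_{S'S'}$ and $(N\sP N-\kappa I)_{S'S'}$ have norm at most $\nu^{11/5}$. In particular $|\kappa|\le C\nu^2$. Also $\|\Pi_{S'S'}\|\le|S'|/n\le\nu^{5/2}$. We have
\[
K\sP K=4\nu^2\sP+2\nu(N\sP+\sP N)+N\sP N ,
\]
and $\sP$ is block diagonal. Hence \eqref{eq:Gamma} gives
\begin{equation}\label{eq:nearDiag}
\big\|\big(\Gamma+j\Pi-(2\nu+\kappa)I-4\nu^2\sP\big)_{S'S'}\big\|\le C\nu^{11/5},\qquad j=1,2 .
\end{equation}

The case $S'=\{i\}$ gives the first bound in \eqref{eq:rows}. It also shows that the block diagonal operator subtracted in \eqref{eq:nearDiag} may be replaced by the diagonal of $\Sigma$. After normalization by this diagonal, the compressions of $\Gamma+\Pi$ and $\Gamma+2\Pi$ to $S'$ are within $C\nu^{6/5}$ of the identity.

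For $j=1$ and $S'=S\cup\{i\}$, this bounds the operator norm of the block row $(c_{ik})_{k\in S\setminus\{i\}}$ by $C\nu^{6/5}$. The row has rank at most $d^2$, so the third bound in \eqref{eq:rows} follows. The $i$-th block row of $\Sigma$ has norm at most $\|\Gamma\|+n^{-1/2}\le C\nu$, which gives the second bound in the same way.

Next, write $\cA w=\cA'(p/\sqrt2,q)$, where $\cA'\cA'^\top=\Gamma+2\Pi$. The case $j=2$ gives the first bound in \eqref{eq:frames}. The second follows from $|\cA w|^2\le2|p|^2+C\nu|q|^2$.
\end{proof}

\subsection{Integrated Convexity}
The following lemma treats a single block. It places no restriction on the field acting on that block.

\begin{lemma}\label{lem:onesite}
Let $\Sigma_0$ be a symmetric operator on $\MM$ with $\|\Sigma_0-2\nu I\|\le C\nu^2$. Let $\varphi^0\in\MM$, and let $W:\MM\to\RR$ be smooth with $\|\nabla^2W\|\le\nu$. Then the probability measure on $\MM$ with density proportional to
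\[
\exp\Big(-\frac12|t|^2+\beta\,\cU\big(\varphi^0+\beta^{-1/2}\Sigma_0^{1/2}t\big)+W(t)\Big)
\]
has Poincar\'e constant at most $1/(c_1\nu)$, for a constant $c_1>0$.
\end{lemma}
\begin{proof}
Put $B=(\beta\Sigma_0)^{1/2}$ and $A=\beta(I+\varphi^0)$. By the definitions of $\cU$ and $F$, the measure is the $t$-marginal of
\[
\exp\big(-\Psi(t)+\langle A+Bt,x\rangle\big)\,dt\,dx\qquad\text{on }\MM\times\SO(d),
\]
where $\|\nabla^2\Psi-I\|\le C\nu$. By (F2), the law of $t$ given $x$ has Poincar\'e constant at most $2$ and covariance $I+O(\nu)$. This holds for every $x\in\MM$.

The $x$-marginal is proportional to $e^{\langle A,x\rangle+\Xi(x)}$, where $\Xi(x)=\log\int e^{-\Psi(t)+\langle Bx,t\rangle}dt$. On $\MM$,
\[
\nabla^2\Xi=B\Cov(t\mid x)B=2\beta\nu I+O(\beta\nu^2)=2\beta\nu I+O(1).
\]
Since $|x|^2$ is constant on $\SO(d)$, the function $\Xi$ differs there from an affine function by $O(1)$. By Lemma~\ref{lem:fisher} and (F1), the $x$-marginal has Poincar\'e constant at most $C$.

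For a function $f$ of $t$, we have
\[
|\nabla_x\EE[f\mid x]|^2\le|B\Cov(f,t\mid x)|^2\le C\beta\nu\Var(f\mid x).
\]
Consequently $\Var f\le(1+C\beta\nu)\,\EE\Var(f\mid x)\le C\nu^{-1}\EE|\nabla f|^2$.
\end{proof}

\begin{prop}[Integrated Convexity]\label{prop:bochner}
Every smooth $f$ with compact support in $B_R$ satisfies
\[
\int(\cL f)^2d\varrho\ge c\nu\,\cE_\varrho(f).
\]
\end{prop}
\begin{proof}
Suppose first that $\nu^{5/2}n<2$. Then $\mathcal B(y)$ is empty on $B_R$ by Lemma~\ref{lem:ball}(iii). By \eqref{eq:U2}, $\nabla^2\Phi\succeq(1-2\eta)I$, and the identity in (F3) gives the claim. From now on let $\nu^{5/2}n\ge2$. Then $\mathcal B(y)$ is small for $|y|\le2R$.

Write
\[
X=\nabla^2f,\quad X_i=v_i^\top Xv_i,\quad \omega_i=v_i^\top\nabla f,\quad u_i=\Sigma_{ii}^{1/2}\nabla^2\cU(\varphi_i)\Sigma_{ii}^{1/2}.
\]
Since $\nabla^2U=\sum_iv_iu_iv_i^\top$, the identity in (F3) reads
\begin{equation}\label{eq:bochner}
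\int(\cL f)^2d\varrho=\int\Big(|X|^2+|\nabla f|^2-\sum_i\langle\omega_i,u_i\omega_i\rangle\Big)d\varrho .
\end{equation}
For large $\beta$ we have $\nu I\preceq\Sigma_{ii}\preceq4\nu I$. Thus, for a constant $C_1$,
\begin{equation}\label{eq:ui}
\|u_i\|\le4\eta\nu\quad\text{if }i\notin\mathcal B(y),\qquad \|u_i\|\le C_1/\nu\quad\text{always}.
\end{equation}

An \emph{$i$-leaf} is an affine subspace $\{y^\perp+v_it:t\in\MM\}$ with $v_i^\top y^\perp=0$ and $|y^\perp|<R$. On such a leaf,
\[
\varphi_i=(\Gamma\one)_i+\beta^{-1/2}\Sigma_{ii}^{1/2}t .
\]
Up to a constant, $\Phi$ restricts to $\Phi_i(t)=\frac12|t|^2-U_i(t)-W_i(t)$, where
\[
U_i=\beta\,\cU(\varphi_i),\qquad W_i=\beta\sum_{k\ne i}\cU(\varphi_k).
\]
The restriction of $f$ has gradient $\omega_i$ and Hessian $X_i$. In Steps 1 and 2, integrals are taken over a single leaf against $e^{-\Phi_i}$.

\smallskip\noindent\emph{Step 1: a bound on every leaf.}
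We have $\nabla^2W_i=\sum_{k\ne i}c_{ik}u_kc_{ki}$. By \eqref{eq:rows} and \eqref{eq:ui}, wherever $|y|\le2R$,
\begin{equation}\label{eq:W}
\|\nabla^2W_i\|\le C\eta\nu+C\nu^{7/5}\le C\eta\nu
\end{equation}
for large $\beta$. In particular this holds for $|t|\le\sqrt3R$, while $f$ is supported in $|t|<R$.

Multiply the remainder in the first-order Taylor expansion of $W_i$ at $0$ by a cutoff that falls from $1$ to $0$ between these two radii. The resulting function equals $W_i$ for $|t|\le R$, and its Hessian has norm at most $C\eta\nu$ on all of $\MM$. Take $\eta$ so small that these Hessian bounds are at most $\min\{\nu,\rho/2\}$, where $\rho=c_1\nu$. Lemma~\ref{lem:onesite} and (F3) then give
\[
\int\big(|X_i|^2+|\omega_i|^2-\langle\omega_i,(u_i+\nabla^2W_i)\omega_i\rangle\big)\ge\rho\int|\omega_i|^2 ,
\]
and so
\[
\int\langle\omega_i,u_i\omega_i\rangle\le\int\big(|X_i|^2+(1-\rho/2)|\omega_i|^2\big).
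\]
Take a convex combination with the second bound in \eqref{eq:ui}, giving that bound the weight $\tau=\rho\nu/(4C_1)\ge c\nu^2$. We obtain
\begin{equation}\label{eq:any}
\int\langle\omega_i,u_i\omega_i\rangle\le\int\big((1-\tau)|X_i|^2+(1-\rho/4)|\omega_i|^2\big).
\end{equation}

\smallskip\noindent\emph{Step 2: a better bound on ordinary leaves.}
Put $T=\frac r4\sqrt{\beta/\nu}$. Call an $i$-leaf \emph{ordinary} if $i\notin\mathcal B_0$ and $|\nabla W_i(0)|\le T/8$. Otherwise call it \emph{exceptional}.

If $i\notin\mathcal B_0$, then $|t|\le T$ implies $|\varphi_i|\le r$. For such $i$, Lemma~\ref{lem:F}(i) also gives
\begin{equation}\label{eq:gradUi}
|\nabla U_i(t)|\le C\sqrt{\beta\nu}\,\big(|\varphi_i|+\beta^{-1/2}\big)\le C\nu(T+|t|).
\end{equation}
On an ordinary leaf, for $T/2\le|t|<R$, the radial derivative of $\Phi_i$ is therefore at least
\[
|t|-T/8-C\nu(T+|t|)\ge T/4 .
\]

Let $\chi\in[0,1]$ be a radial cutoff that vanishes for $|t|\le T/2$, equals one for $|t|\ge T$, and satisfies $|\nabla\chi|\le C/T$. Integration by parts against the vector field $\chi\,t/|t|$ yields
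\[
\frac T4\int\chi|\omega_i|^2\le\frac CT\int|\omega_i|^2+2\int\chi|\omega_i||X_i| .
\]
Hence $\int_{|t|\ge T}|\omega_i|^2\le CT^{-2}\int(|\omega_i|^2+|X_i|^2)$. Since $1/(\nu T^2)\le C_r\nu^2$, it follows from \eqref{eq:ui} that on ordinary leaves, for large $\beta$,
\begin{equation}\label{eq:ordinary}
\int\langle\omega_i,u_i\omega_i\rangle\le\int\big(C_r\nu^2|X_i|^2+5\eta\nu|\omega_i|^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: few exceptional leaves pass through a point.}
For $y\in B_R$, let $S(y)$ be the set of $i$ for which the $i$-leaf through $y$ is exceptional. Suppose that $i\in S(y)\setminus\mathcal B_0$ and that $t=v_i^\top y$ satisfies $|t|\le T$. By \eqref{eq:W} and \eqref{eq:gradUi},
\[
|v_i^\top\nabla U(y)|=|\nabla U_i(t)+\nabla W_i(t)|\ge T/8-C\nu T\ge T/16 .
\]
Thus each $i\in S(y)\setminus\mathcal B_0$ satisfies $|(\cA w)_i|\ge r\sqrt\beta/64$, either for $w=y$ or for $w=\nabla U(y)$. Both vectors have norm at most $R$. Lemma~\ref{lem:ball} gives $|S(y)|\le C_r\nu^3n$, so $S(y)$ is small.

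\smallskip\noindent\emph{Step 4: summation.}
Integrate \eqref{eq:any} over the exceptional leaves and \eqref{eq:ordinary} over the ordinary ones, and sum over $i$. This gives
\begin{equation}\label{eq:sum}
\int\sum_i\langle\omega_i,u_i\omega_i\rangle\,d\varrho\le\int\Big(\sum_i\alpha_i|X_i|^2+\big(1-\tfrac\rho4\big)\sum_{i\in S(y)}|\omega_i|^2+5\eta\nu\sum_i|\omega_i|^2\Big)d\varrho ,
\end{equation}
where $\alpha_i=1-\tau$ for $i\in S(y)$ and $\alpha_i=C_r\nu^2$ otherwise. We bound the right side pointwise.

Write $\nabla f=(p',q')$. By \eqref{eq:frames}, the last two terms add up to at most
\[
\big(1-\tfrac\rho4\big)(1+C\nu^{6/5})\big(\tfrac12|p'|^2+|q'|^2\big)+C\eta\big(|p'|^2+\nu|q'|^2\big)\le\big(1-\tfrac\rho8\big)|\nabla f|^2 .
\]
The inequality holds when $\eta$ is a sufficiently small constant and $\beta$ is large. This fixes $\eta$, and hence $r$.

For the first term, compose the linear map $X\mapsto(\sqrt{\alpha_i}\,v_i^\top Xv_i)_i$ with its adjoint. The $(i,k)$ block of the composition has norm at most $\sqrt{\alpha_i\alpha_k}\,\|c_{ik}\|^2$. The squared norm of the map is therefore at most the spectral radius of the nonnegative matrix $(\|c_{ik}\|^2\alpha_k)_{i,k}$.

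Put $a_k=1$ for $k\in S(y)$ and $a_k=\nu$ otherwise. By \eqref{eq:rows} and $\tau\ge c\nu^2$, for large $\beta$,
\[
\sum_k\|c_{ik}\|^2\alpha_ka_k\le
\begin{cases}
1-\tau+C\nu^{12/5}+C_r\nu^3\le a_i,& i\in S(y),\\
C\nu^{12/5}+C_r\nu^3\le a_i,& i\notin S(y).
\end{cases}
\]
The spectral radius is thus at most one, and $\sum_i\alpha_i|X_i|^2\le|X|^2$. Combining \eqref{eq:bochner} and \eqref{eq:sum} gives $\int(\cL f)^2d\varrho\ge\frac\rho8\cE_\varrho(f)$.
\end{proof}

\begin{remark}
The reason for using these leaves can be seen informally. Moving one block changes the fields on the others by about $\nu$ in norm. Their response changes the log-density of the first block by about $\beta\nu^2$. This is the reaction term of \cite{TAP77}, and for the posterior it is of order one. It is therefore not a small error in an argument that freezes the other blocks. Along an $i$-leaf the linear response is built in. The reaction then enters only Lemma~\ref{lem:onesite}, where a bounded perturbation is harmless.
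\end{remark}

\subsection{From Integrated Convexity to the Spectral Gap}
Proposition~\ref{prop:bochner} applies only to compactly supported functions. To use it, we show that a low eigenfunction is negligible near the boundary.

\begin{prop}\label{prop:local}
If $R_1$ is a sufficiently large constant, then for large $\beta$ the Poincar\'e constant of $\varrho$ is at most $C/\nu$.
\end{prop}
\begin{proof}
Let $\lambda$ be the first nonzero Neumann eigenvalue of $-\cL$ on $B_R$. Let $u$ be a corresponding eigenfunction with $\int u^2d\varrho=1$. We may assume that $\lambda\le1$.

For large $\beta$, Lemma~\ref{lem:ball}(i) gives $|\nabla U|^2\le n$, and the oscillation of $U$ on $B_R$ is at most $C\sqrt\nu\,n\le n$. Comparison with the Gaussian measure on $B_R$, using (F1) and (F2), yields the crude bound
\begin{equation}\label{eq:crude}
\lambda\ge e^{-n}.
\end{equation}

All remaining integrals are against $\varrho$. Apply the divergence theorem to $g^2e^{-\Phi}y$, whose outward flux is nonnegative. Since the dimension is at most $2d^2n$,
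\[
\int g^2\langle y,\nabla\Phi\rangle\le2d^2n\int g^2+2\int|g||y||\nabla g| .
\]
Moreover $\langle y,\nabla\Phi\rangle\ge\frac34|y|^2-n$. It follows that
\[
\int|y|^2g^2\le8\,\cE_\varrho(g)+6d^2n\int g^2 .
\]

Take $g=e^{|y|^2/16}u$. The eigenvalue equation gives
\[
\cE_\varrho(g)=\lambda\int g^2+\frac1{64}\int|y|^2g^2 .
\]
As $d^2n\ge8$, we obtain $\int|y|^2g^2\le8d^2n\int g^2$. At least half of $\int g^2$ thus comes from $\{|y|^2\le16d^2n\}$, and so $\int g^2\le2e^{2d^2n}$. The same estimates give $\int e^{|y|^2/8}|\nabla u|^2\le d^2n\int g^2$. Therefore
\[
\epsilon_0^2:=\int_{|y|\ge R/2}\big(u^2+|\nabla u|^2\big)\le2\exp\big(3d^2n-R_1^2n/32\big).
\]

Let $\chi\in[0,1]$ be a fixed radial cutoff, rescaled so that it equals one on $B_{R/2}$ and has compact support in $B_R$. Since $|\nabla\Phi|\le2R$, both $|\nabla\chi|$ and $|\cL\chi|$ are bounded in terms of $d$ alone. For $f=\chi u$ it follows that
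\[
\|\cL f\|_{L^2(\varrho)}\le\lambda+C_2\epsilon_0,\qquad \cE_\varrho(f)\ge\lambda-\epsilon_0^2,
\]
where $C_2\ge2$ depends only on $d$.

Fix $R_1>R_0$ so large that the bound on $\epsilon_0$ gives $C_2\epsilon_0\le e^{-n}$ for all $n$. By \eqref{eq:crude}, $\|\cL f\|_{L^2(\varrho)}\le2\lambda$ and $\cE_\varrho(f)\ge\lambda/2$. Proposition~\ref{prop:bochner} now gives $4\lambda^2\ge c\nu\lambda/2$.
\end{proof}

We can now prove the main deterministic result.

\begin{theorem}[Poincar\'e Inequality on the Quotient]\label{thm:main}
For all $d\ge2$ and $L\ge1$ there are $\beta_0$ and $C$ with the following property. Let $n\ge2$ and $\beta\ge\beta_0$, and suppose that $\bm\Delta$ is $(L/\sqrt\beta)$-regular. Then every smooth invariant function $f$ on $\SO(d)^n$ satisfies
\begin{equation}\label{eq:PI}
\Var_{\mu_\beta}f\le C\beta^{3/2}\int|\grad f|^2d\mu_\beta .
\end{equation}
Moreover, with $h$ the Gaussian field of Section~\ref{sec:quot}, every bounded invariant $f$ satisfies
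\begin{equation}\label{eq:PIh}
\Var_{\mu_\beta}f\le C\beta^{3/2}\,\EE\Var(f\mid h).
\end{equation}
\end{theorem}
\begin{proof}
Let $g$ be an invariant test function, and let $a$ be the $\varrho$-mean of its restriction to $B_R$. By (S) and Proposition~\ref{prop:local},
\[
\int_{\mathcal O}(g-a)^2d\pi\le C\nu^{-1}\cE_\pi(g).
\]
Applying Proposition~\ref{prop:global} to $g-a$ gives $\Var_\pi g\le C\nu^{-1}\cE_\pi(g)$. Lemma~\ref{lem:transfer} then proves \eqref{eq:PIh}.

Given $h$, the law of $x$ is a product of matrix Fisher laws. Lemma~\ref{lem:fisher} and (F1) give $\Var(f\mid h)\le C\,\EE[|\grad f|^2\mid h]$, which proves \eqref{eq:PI}.
\end{proof}

\begin{remark}
Invariance cannot be dropped. Nonnegativity of relative entropy gives $\int H\,d\mu\ge\log\int e^Hdx$. Restricting the last integral to $\max_i|x_i-I|\le1/\beta$ shows that its logarithm is at least $\frac{\beta n}2(d-C\nu)-Cn\log\beta$. By (R1), $\int|\bar x|^2d\mu\ge d/2$ for large $\beta$. Each of the $d^2$ entries of $\bar x$ has mean zero and squared gradient at most $1/n$. The Poincar\'e constant on $\SO(d)^n$ is therefore at least $n/(2d)$.
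\end{remark}

\section{Sampling Algorithm with Convergence Analysis}\label{sec:alg}

The Riemannian Langevin diffusion on $\SO(d)^n$ has generator
\[
f\mapsto\Lap f+\frac\beta{2n}\big\langle\grad\tr(G^\top\bm CG),\grad f\big\rangle .
\]
It is the Riemannian gradient flow for \eqref{eq:ls} with Brownian noise added. Inequality \eqref{eq:PIh} also controls the following discrete method. It is a shifted generalized power iteration, in which Gaussian noise is added and the projection onto $\SO(d)$ is replaced by a matrix Fisher sample.

\begin{algorithm}[H]
\caption{Randomized Generalized Power Method}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: the data $\bm C$, the parameters $\beta$ and $\nu$, and any $G^0\in\SO(d)^n$.
\STATE Set $J=\bm C/n+2\nu I$.
\FOR{$k=0,1,\ldots$}
\STATE Set $h^k=JG^k+\beta^{-1/2}J^{1/2}\xi^k$, with a fresh standard Gaussian $\xi^k\in\VV$.
\STATE Draw $G_i^{k+1}\sim\sF_{\beta h_i^k}$, independently for $i\in[n]$.
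\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence from Any Start]\label{thm:mix}
Suppose that the assumptions of Theorem~\ref{thm:main} hold, and let $\varepsilon\in(0,1)$. For every initial point and every
\[
k\ge C\beta^{3/2}\big(\beta n+\log(1/\varepsilon)\big),
\]
the law of $[G^k]$ in Algorithm~\ref{alg} is within total variation distance $\varepsilon$ of the image of $\mu_\beta$ on $\mathcal Q$. The same holds for the Langevin diffusion at time $k$.
\end{theorem}
\begin{proof}
In the coordinates $x$, the matrix $J$ becomes $\frac1n\one\one^\top+K$, so $0\prec J\preceq2I$. The field $h=\one z+\psi$ of Section~\ref{sec:quot} has conditional law $\mathcal N(Jx,J/\beta)$. The transition operator of the algorithm is therefore
\[
Pf=\EE\big[\EE[f\mid h]\mid x\big].
\]
It is self-adjoint and positive semidefinite on $L^2(\mu)$, and it preserves invariance. Its Dirichlet form is $\EE\Var(f\mid h)$. By \eqref{eq:PIh}, it contracts the $L^2(\mu)$ norm of invariant mean-zero functions by the factor $1-c\beta^{-3/2}$.

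Next we bound the density after one step. Jensen's inequality gives $F\ge0$. The density of $x^1$ at $x'$, with respect to Haar measure, is thus at most
\[
\EE e^{\beta\langle h,x'\rangle}=\exp\Big(\beta\langle Jx^0,x'\rangle+\frac\beta2\langle x',Jx'\rangle\Big)\le e^{3\beta nd}.
\]
The Haar density of $\mu$ is at least $e^{-2\beta nd}$. For invariant $f$ with $|f|\le1$, we conclude that
\[
\Big|\EE f(x^k)-\int f\,d\mu\Big|\le e^{5\beta nd}\big(1-c\beta^{-3/2}\big)^{k-1}.
\]
This proves the first claim.

For the diffusion, \eqref{eq:PI} gives the corresponding $L^2$ contraction. Conjugation by $e^{H/2}$ turns its generator into $\Lap-\frac14|\grad H|^2-\frac12\Lap H$. Because $H$ is a constant plus a sum of bilinear functions of distinct blocks, $\Lap H$ equals $-(d-1)H$ up to a constant of size $O(\beta)$. Hence $|H|+|\Lap H|\le C\beta n$. The heat kernel of $\SO(d)^n$ at time one is at most $C^n$. By the Feynman--Kac formula, the law at time one has density at most $e^{C\beta n}$ with respect to $\mu$. The argument concludes as before.
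\end{proof}

\begin{cor}[Posterior Sampling]\label{cor:post}
For each $d\ge2$ there are constants $c_d,c,C>0$ with the following property. In the Gaussian model, let $0<\sigma\le c_d\sqrt n$, $\beta=n/\sigma^2$ and $\nu=3\sigma\sqrt{d/n}$. For every $G^\star$, with probability at least $1-C\exp(-cn^{1/25})$, the posterior $\mu_\beta$ satisfies the conclusions of Theorems~\ref{thm:main} and~\ref{thm:mix}.
\end{cor}
\begin{proof}
Take $L=3\sqrt d$. Choose $c_d$ so that $\beta\ge\beta_0$ and $\nu\le\nu_0$, and apply Lemma~\ref{lem:gauss}.
\end{proof}

\begin{remark}
One can sample $\sF_A$ exactly by rejection from Haar measure. The maximum of $\langle A,x\rangle$ is obtained from a singular value decomposition. Integrating over a ball of radius $(1+|A|)^{-1/2}$ around a maximizer shows that the acceptance probability is at least $c(1+|A|)^{-d(d-1)/4}$. For fixed $d$, and in exact arithmetic, each iteration thus has expected cost polynomial in $n$ and $\beta$. At fixed signal-to-noise ratio, $O(n+\log(1/\varepsilon))$ iterations suffice. Multiplying the output on the right by an independent Haar rotation gives a sample of the same accuracy on $\SO(d)^n$.
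\end{remark}

\section{Conclusion}\label{sec:con}
For fixed $d$ and a sufficiently large constant signal-to-noise ratio, the posterior of rotation synchronization has a spectral gap on the quotient manifold that does not depend on $n$. It can therefore be sampled in total variation, in polynomial time, from any initial point. Three questions remain open. Our threshold is a large constant, and we do not reach the exact threshold for weak recovery. Our mixing bound is linear in $n$, and the true order may be logarithmic. Finally, the compactness argument behind Lemma~\ref{lem:fisher} gives no explicit dependence on $d$.

\appendix
\section*{\LARGE Appendix}

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:A}
We begin with a reduction. Let $\mathcal X$ be a rotation group or a real projective space, and let $H_0$ be a smooth function on it with the following properties.
\begin{itemize}
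\item Its maximizers form a connected submanifold $Z$, and its Hessian is negative definite in the directions normal to $Z$.
\item At every other critical point, its Hessian has a positive eigenvalue.
\end{itemize}
Let $t_j\to\infty$, and let $H_j$ be smooth with $\|H_j\|_{C^2}=o(t_j)$. Suppose that $\nabla H_j$ is tangent to $Z$ along $Z$.

\smallskip\noindent\emph{Claim.} If the measures proportional to $e^{H_j}$ on $Z$ have bounded Poincar\'e constants, then so do the measures proportional to $e^{t_jH_0+H_j}$ on $\mathcal X$.

\smallskip
The claim is trivial if $Z=\mathcal X$. Otherwise write $t=t_j$, $\mathcal H=tH_0+H_j$ and $r=\dist(\cdot,Z)$. In this argument, constants may depend on $H_0$ but not on $j$.

Near $Z$, tangency gives $|\partial_rH_j|=o(t)r$, and so $\partial_r\mathcal H\le-ctr$. Also $|\Lap\mathcal H|\le Ct$. For a large constant $\ell$, the weight $\frac14|\nabla\mathcal H|^2+\frac12\Lap\mathcal H$ in \eqref{eq:hardy} is thus at least $t$ at points near $Z$ with $r\ge\ell/\sqrt t$. For large $j$, the same bound holds outside any fixed neighborhood of the critical set of $H_0$.

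Near a critical point outside $Z$, there is a Killing field $Y$ with $YYH_0>0$. Then $YY\mathcal H\ge ct$ there, and \eqref{eq:saddle} applies. Choose a fixed finite partition $\sum_a\chi_a^2=1$ subordinate to these regions. Since $\sum_a\cE(\chi_af)\le\cE(f)+C\int f^2$, we obtain for large $j$
\[
\cE(f)\ge ct\int f^2\qquad\text{whenever $f$ vanishes on }\{r\le\ell/\sqrt t\}.
\]
Now multiply an arbitrary $f$ by a cutoff whose squared gradient is $O(t)$ and is supported in the tube $\mathcal N=\{r<2\ell/\sqrt t\}$. This gives
\begin{equation}\label{eq:tube}
\int f^2\le C\cE(f)+C\int_{\mathcal N}f^2 .
\end{equation}

On $\mathcal N$, the function $\mathcal H$ equals a constant, plus the value of $H_j$ at the nearest point of $Z$, plus $O(1)$. The measure on $\mathcal N$ is therefore comparable to $e^{H_j}$ on $Z$ times the uniform measure on the normal balls. Let $f_Z$ be the average of $f$ over each such ball. The Poincar\'e inequality on a ball controls $f-f_Z$. In local orthonormal frames of the normal bundle, $|\nabla f_Z|^2$ is at most a constant times the average of $|\nabla f|^2$ over the ball. The hypothesis on $Z$ therefore gives $\inf_a\int_{\mathcal N}(f-a)^2\le C\cE(f)$. With \eqref{eq:tube}, this proves the claim.

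\smallskip\noindent\emph{Projective spaces.}
We show by induction on $k$ that the measures proportional to $e^{u^\top Au}$ on $\RR P^{k-1}$ have uniformly bounded Poincar\'e constants. The case $k=1$ is trivial. If the statement fails for $k$, there are diagonal traceless matrices $A_j$ whose constants tend to infinity. By (F1), $t_j=|A_j|\to\infty$. Along a subsequence, $A_j/t_j\to A_0\ne0$.

Let $H_0$ and $H_j$ be the quadratic forms of $A_0$ and $A_j-t_jA_0$. Then $Z$ is the projectivized top eigenspace of $A_0$, which has smaller dimension. The conditions on $H_0$ are immediate, and tangency holds because all the matrices are diagonal. The claim and the induction hypothesis give a contradiction.

\smallskip\noindent\emph{Rotation groups.}
We argue in the same way by induction on $d$, starting from the trivial group $\SO(1)$. After left and right translations, $A_j$ is diagonal, $t_j=|A_j|\to\infty$, and
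\[
A_j/t_j\to A_0=\Diag(s)\ne0,\qquad s_1\ge\cdots\ge s_{d-1}\ge|s_d| .
\]
Put $H_0=\langle A_0,\cdot\rangle$ and $H_j=\langle A',\cdot\rangle$, where $A'=A_j-t_jA_0$.

A point $x$ is critical for $H_0$ exactly when $S=x^\top A_0$ is symmetric. The Hessian then has eigenvalues $-\frac12(\lambda_k+\lambda_l)$, $k<l$, where the $\lambda_k$ are the eigenvalues of $S$. Suppose that none of these is positive. Then at most one $\lambda_k$ is negative, and it has the least modulus. Since $S^2=A_0^2$ and $\det S=\det A_0$, the eigenvalues of $S$ are $s_1,\ldots,s_d$. All such points have the same value, so they are exactly the maximizers. Solving for $x$ gives three cases.
\begin{itemize}
\item If $s_{d-1}+s_d>0$, then $Z=\{I\}$.
\item If exactly $k\ge2$ entries of $s$ vanish, then $k<d$ and $Z=\{I_{d-k}\}\times\SO(k)$.
\item If $s_{d-1}=-s_d>0$ and exactly $k$ entries have modulus $|s_d|$, then
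\[
Z=\{D(I-2uu^\top)\},\qquad D=\Diag(1,\ldots,1,-1),
\]
where $u$ ranges over the unit vectors in the last $k$ coordinates. This is $\RR P^{k-1}$, with a multiple of its usual metric.
\end{itemize}

In each case, $\dim Z$ equals the number of pairs of entries of $s$ that sum to zero. The Hessian is thus negative definite in the normal directions. The gradient of $H_j$ is $x\sP(x^\top A')$, which is clearly tangent to $Z$ in the first two cases. In the third case it equals $x(wu^\top-uw^\top)$ with $w=DA'u$, and is again tangent to $Z$.

The restriction of $H_j$ to $Z$ is, up to a constant, a linear function on $\SO(k)$ in the second case and a quadratic form in $u$ in the third. In all three cases the claim gives the required contradiction.\qed

\section{Proof of Lemma~\ref{lem:F}}\label{app:B}
(i) Put $k=d(d-1)/2$. On $\SO(d)$ we have $\sym(x-I)=-\frac12(x-I)^\top(x-I)$. It therefore suffices to prove that
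\[
\EE|x-I|^2\le C(|\varphi|^2+\beta^{-1})\qquad\text{for }x\sim\sF_{\beta(I+\varphi)} .
\]
The density is proportional to $\exp(-\frac\beta2|x-I|^2+\beta\langle\varphi,x-I\rangle)$. Integration over $|x-I|\le\beta^{-1/2}$ shows that the normalizing constant is at least $c\beta^{-k/2}e^{-\sqrt\beta|\varphi|}$. Where $|x-I|\ge4|\varphi|$, the exponent is at most $-2\beta|\varphi|^2-\frac\beta8|x-I|^2$. That region contributes at most $C/\beta$ to the second moment, and its complement at most $16|\varphi|^2$.

(ii) If $\sg(h)>0$, the calculation in Appendix~\ref{app:A} shows that $\langle h,\cdot\rangle$ has a unique maximizer $x(h)$. The Hessian there has the negative eigenvalues $-\frac12(s_k+s_l)$, $k<l$. By Laplace's method, $\beta$ times the covariance converges to the inverse of the negated Hessian on the tangent space at $x(h)$, extended by zero on the normal space. The convergence is uniform on compact subsets of $\{\sg>0\}$, because the maximizer is unique and nondegenerate throughout. The stated properties of the limit follow.

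(iii) By continuity and translation, we may assume that $h=\Diag(s)$ with $s_1>\cdots>s_{d-1}>|s_d|$. Conjugation by diagonal sign matrices shows that $m(h)=\Diag(m_1,\ldots,m_d)$. For $E=e_ke_l^\top-e_le_k^\top$, differentiate
\[
m\big(e^{tE}he^{\pm tE}\big)=e^{tE}m(h)e^{\pm tE}
\]
at $t=0$. This shows that the numbers $(m_k\pm m_l)/(s_k\pm s_l)$ are eigenvalues of $\nabla^2F(h)\succeq0$. Hence $m_1\ge\cdots\ge m_{d-1}\ge|m_d|$.

We have $\tr\nabla^2F=\beta(d-\sum_km_k^2)$. If this is less than $\beta/2$, then every $m_k^2$ exceeds $1/2$. Suppose that $m_d<0$. With $D=\Diag(1,\ldots,1,-1)$,
\[
\langle D,m(h)\rangle=\sum_k|m_k|\ge\sum_km_k^2>d-\tfrac12 .
\]
This is impossible: for $x\in\SO(d)$, the orthogonal matrix $Dx$ has the eigenvalue $-1$, and so $\langle D,x\rangle\le d-2$. Thus $m_{d-1}+m_d>1$, and $\nabla^2F(h)$ has an eigenvalue larger than $1/\sg(h)$.\qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:C}
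Put $s=\sigma/\sqrt n\le\nu/(3\sqrt d)$. By rotational invariance, the blocks $N_{ij}$, $i<j$, have independent $\mathcal N(0,s^2/n)$ entries. As a function of the underlying standard Gaussian vector, $N$ is $s\sqrt{2/n}$-Lipschitz in Frobenius norm. We use Gaussian concentration and standard net arguments \cite{Ver18}.

For (R1), add independent diagonal blocks to complete $N$ to a multiple of a GOE matrix. Jensen's inequality gives $\EE\|N\|\le2s\sqrt d+Cs/\sqrt n$. Hence $\|N\|\le\nu$ with probability at least $1-Ce^{-cn}$.

For (R2), the quantity $(\sum_i|(N\one)_i|^4)^{1/4}$ is $C\nu$-Lipschitz and has mean at most $C\nu n^{1/4}$. For small $\nu$, it is therefore at most $\nu^{3/4}n^{1/4}$ with probability at least $1-Ce^{-c\sqrt n}$.

Condition (R3) is vacuous unless $k=\lfloor\nu^{5/2}n\rfloor\ge1$. Fix a unit vector $v\in\VV$. The variable $\langle v,Nv\rangle$ is a centered Gaussian with variance at most $2\nu^2/n$. For a standard Gaussian $d\times d$ matrix $W$ and $a\in\MM$, we have $\EE|\sP(Wa)|^2=\frac{d-1}2|a|^2$. The blocks within one block row of $N$ are independent, so
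\[
\EE|\sP Nv|^2=\kappa:=\frac{(d-1)(n-1)}{2n}\,s^2 ,
\]
independently of $v$.

The function $|\sP Nv|$ is $\nu\sqrt{2/n}$-Lipschitz. Its mean is thus within $C\nu/\sqrt n\le C\nu^{9/4}$ of $\sqrt\kappa\le\nu$. Consequently
\[
\mathbb P\Big(|\langle v,Nv\rangle|>\tfrac12\nu^{11/5}\ \text{ or }\ \big||\sP Nv|^2-\kappa\big|>\tfrac12\nu^{11/5}\Big)\le Ce^{-cn\nu^{12/5}} .
\]
For each set of $k$ blocks, take a $1/4$-net of the unit sphere with at most $9^{kd^2}$ points. The logarithm of the total number of points is at most $Cn\nu^{5/2}\log(1/\nu)$. For small $\nu$, this is negligible compared with $n\nu^{12/5}$.

The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on such a net. A union bound therefore proves (R3) with probability at least $1-Ce^{-cn\nu^{12/5}}$. Finally, $\nu^{5/2}n\ge1$ implies $n\nu^{12/5}\ge n^{1/25}$.\qed

\end{document}
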